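\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{A}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\mse}{mse}
\DeclareMathOperator{\re}{Re}
\newcommand{\HH}{\mathbb H}
\newcommand{\En}{\mathcal E}

\begin{document}
\title{On the Limits of One-Sidedness for the Generalised Dynamic Factor Model: How Fast May the Blocks Grow?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One-sidedness of the Generalised Dynamic Factor Model has been derived by stacking the series into uniformly strictly minimum phase blocks of arbitrary size. We show that the size cannot be arbitrary. With $q$ shocks and uniformly bounded loading filters, a $j$-th block of size of order $j^\beta$ guarantees one-sidedness if $\beta<1/q$. For every $\beta>1/q$ there is such a model in which no non-zero common variable can be recovered linearly with finitely many leads. If in addition the spectral eigenvalues diverge linearly at almost every frequency and the filters are uniformly square summable, we determine exactly which non-decreasing block sizes guarantee one-sidedness. The sizes $j^{(\log\log j)^\gamma}$ do so if and only if $\gamma\le1$.
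\end{abstract}

\section{Introduction}
In the Generalised Dynamic Factor Model (GDFM) of \citet{fhlr} and \citet{fl}, the common component is identified by averaging over the cross-section, over lags and over leads. Forecasting and structural analysis call for more: the common shocks should be causally subordinated to the data, that is, they should lie in the span of current and past observations. We then call the model \emph{one-sided}.

\citet[Theorem 2]{g24} states a general non-parametric result of this kind. A GDFM with purely non-deterministic common component is said there to be one-sided whenever infinitely many blocks of series have transfer-functions that are strictly minimum phase, with a uniform bound. The condition is argued to be mild because the blocks may be as tall as we like, so that zeros can be removed by adding rows. The result has since been used to motivate estimation by distributed lags \citep{g26}.

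This paper determines how far stacking can be taken. Without a restriction on the block sizes the statement is false, even for bounded moving average loadings and white noise idiosyncratic components. The admissible growth is a small power of the block index in general. It jumps to a slightly super-polynomial rate when the factors are strong and the filters are uniformly square summable, and in that case we characterise it exactly.

Section \ref{sec:idea} summarises the results and their relation to earlier work. Section \ref{sec:setup} fixes the assumptions, and Section \ref{sec:tall} discusses causal inversion of tall blocks. The two main theorems are proved in Sections \ref{sec:power} and \ref{sec:loglog}. Section \ref{sec:concl} concludes, and the appendix proves one estimate from function theory.

\subsection{The Main Results and Idea of the Proofs}\label{sec:idea}
Consider
\begin{equation}\label{eq:model}
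y_{it}=\chi_{it}+\xi_{it},\qquad \chi_{it}=k_i(L)\varepsilon_t=\sum_{r\ge0}K_i(r)\varepsilon_{t-r},\qquad \varepsilon_t\sim WN(I_q),
\end{equation}
with uniformly bounded filters $k_i$. Suppose the rows $k_i$ contain disjoint blocks $k^{(j)}$ of dimension $q_j\times q$ whose smallest singular values are at least $\delta>0$ on the whole unit disc. Call $(q_j)$ \emph{admissible} for a class of such models if every model in the class with these block sizes is one-sided. We obtain the following picture, where the first row concerns sizes $q_j\ge2q+1$ of order $j^\beta$.
\begin{center}
\begin{tabular}{p{0.4\textwidth}lll}
\toprule
Further assumptions & $q_j$ & admissible & not admissible\\
\midrule
None, or only one of the two below & $j^\beta$ & $\beta<1/q$ & $\beta>1/q$\\
Linear divergence of the eigenvalues and uniform square summability & $j^{(\log\log j)^\gamma}$ & $\gamma\le1$ & $\gamma>1$\\
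\bottomrule
\end{tabular}
\end{center}
The first row follows from Theorem \ref{thm:power}, which says that a block of $N$ series may carry only about $N^{-q}$ times the one-sided information of a well-behaved square block. The case $\beta=1/q$ is left open. The second row is a special case of the necessary and sufficient condition in Theorem \ref{thm:loglog}.

The proofs turn on whether there is a non-analytic function $\phi$ on the unit circle for which all products $k_i\phi$ are nearly analytic. For Theorem \ref{thm:power} we build $\phi$ from the powers of an algebraic function and take its Hermite--Pad\'e polynomials as loadings \citep[for these see][]{ns}. Under the assumptions of Theorem \ref{thm:loglog}, any such $\phi$ is an analytic function divided by a singular inner function. The first $J$ blocks, containing $n_J$ series, allow us to remove a fraction of order $\log J/\log n_J$ of this denominator, at the price of a loss of precision. The block sizes are admissible exactly when these fractions have unbounded sums along scales far enough apart to absorb the losses.

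Blockwise inversion goes back to \citet{fhlz15,fhlz17}, who use blocks of $q+1$ rational rows together with conditions that keep the filtered noise idiosyncratic. The upper bound in Theorem \ref{thm:power} is a direct application of the matrix corona estimate of \citet{tw}, and \citet{treil} gave nearly matching lower bounds for a single matrix. Those bounds do not produce a panel that fails to be one-sided, because blocks that are hard to invert separately may be easy to invert jointly. We need one obstruction that serves all blocks at all scales. The idea of removing a singular inner function in small fractions comes from the theory of cyclic vectors \citep{roberts,eks}. To our knowledge, the lower bound in Theorem \ref{thm:power} and both directions of Theorem \ref{thm:loglog} are new.

\section{General Setup}\label{sec:setup}
\subsection{Notation}
For a process $(x_{it})$, let $\HH(x)$ be the closed linear span of all its variables and $\HH_t(x)$ the closed span of those dated $t$ or earlier. The spectral density $f^n_x$ of the first $n$ series is normalised so that orthonormal white noise has density $I_n$. We write $\mu_i$ and $\sigma_i$ for the $i$-th largest eigenvalue and singular value, $|\cdot|$ for the Euclidean norm, and $e_1,\dots,e_q$ for the unit \emph{row} vectors.

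Let $D$ be the open unit disc and $T$ the unit circle with normalised Lebesgue measure. The spaces $L^2=L^2(T)$ and $H^p$ are understood coordinate-wise for vectors. Standard facts about Hardy spaces are taken from \citet[Chapter II]{garnett}. The norm of $L^2$ and the mean square norm are both written $\|\cdot\|$. The Fourier coefficient of $g$ at $z^r$ is $[g]_r$. The orthogonal projection of $L^2$ onto $H^2$ is $\Pi_+$, and $\Pi_-=I-\Pi_+$. The map $g\mapsto g(L)\varepsilon_t$ is an isometry from the $1\times q$ rows in $H^2$ onto $\HH_t(\varepsilon)$.

\subsection{The Generalised Dynamic Factor Model}
\begin{assumption}[Bounded Causal Loadings]\label{A1}
Equation \eqref{eq:model} holds with real coefficients and $|k_i(z)|\le1$ for all $i\in\mathbb N$ and $z\in D$. The process $(\xi_{it})$ is real, zero-mean, stationary and orthogonal to $(\varepsilon_t)$ at all leads and lags. For some $B<\infty$ and all $n$, $\mu_1(f^n_\xi)\le B$ almost everywhere.
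\end{assumption}

\begin{assumption}[Uniformly Strictly Minimum Phase Blocks]\label{A2}
There are $\delta>0$ and disjoint blocks $k^{(j)}$, $j\in\mathbb N$, each consisting of $q_j\ge q$ of the rows $k_i$, such that $\sigma_q(k^{(j)}(z))\ge\delta$ for all $j$ and all $z\in D$.
\end{assumption}

We write $y^{(j)}_t$ and $\xi^{(j)}_t$ for the corresponding sub-vectors and set $n_j=q_1+\dots+q_j$. \citet{g24} asks for the lower bound on $T$ and for the absence of zeros in $D$. Assumption A\ref{A2} is stronger, so our counterexamples satisfy his condition too. The next two assumptions are imposed only where stated.

\begin{assumption}[Linear Divergence]\label{A3}
$\liminf_{n\to\infty}n^{-1}\mu_q(f_\chi^n(\theta))>0$ for almost every $\theta\in[-\pi,\pi]$.
\end{assumption}

\begin{assumption}[Uniform Square Summability]\label{A4}
$\lim_{M\to\infty}\sup_i\sum_{r>M}|K_i(r)|^2=0$.
\end{assumption}

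\begin{definition}[Plain Panel]
A model satisfying A\ref{A1} and A\ref{A2} is \emph{plain} if its blocks are consecutive and exhaust the cross-section, and the variables $\xi_{it}$, $i\in\mathbb N$, $t\in\mathbb Z$, are orthonormal.
\end{definition}

The counterexamples in our two theorems are plain. They may be taken Gaussian. Projections are then conditional expectations, so non-linear methods do no better.

\section{Tall Blocks and Causal Invertibility}\label{sec:tall}
The proof of \citet[Theorem 2]{g24} applies the Moore--Penrose inverse to each block, and this inverse has norm at most $1/\delta$. For square blocks satisfying A\ref{A2} it is causal, and the argument is valid. For tall blocks it need not be causal: on $T$, the Moore--Penrose inverse of $(1,z)^\top$ is $(1,z^{-1})/2$. A causal left inverse exists, but with a weaker bound.

\begin{fact}[{\citealp[Theorem 0.1]{tw}}]\label{fact}
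Let $k$ be an $N\times q$ matrix with entries in $H^\infty$ and let $0<\tau\le1/2$. Suppose $\tau\le\sigma_q(k(z))\le\sigma_1(k(z))\le1$ on $D$. Then for each $l\le q$ there is a row $c\in H^\infty$ with $ck=e_l$ and $\sup_D|c|\le C\tau^{-q-1}\log(1/\tau)$, where $C$ depends only on $q$.
\end{fact}

Under A\ref{A1} and A\ref{A2} it follows that $\HH_t(\chi^n)=\HH_t(\varepsilon)$ once the first $n$ series contain a block. So $(\chi_{it})$ is purely non-deterministic with innovations $(\varepsilon_t)$, and $\varepsilon_t\in\HH_t(y)$ if and only if $\chi_{it}\in\HH_t(y)$ for all $i$. Moreover $\mu_q(f^n_y)\to\infty$ and $\mu_{q+1}(f^n_y)\le B$. Hence A\ref{A1} and A\ref{A2} imply all the hypotheses of \citet[Theorem 2]{g24}.

We pass from processes to functions by a routine Hilbert space duality. For a $q\times1$ column $\phi\in L^2$ and $I\subset\mathbb N$, set
\[
\En_I(\phi)=\sum_{i\in I}\|\Pi_-(k_i\phi)\|^2,\qquad \En(\phi)=\En_{\mathbb N}(\phi).
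\]

\begin{lemma}\label{lem:dual}
Suppose A\ref{A1} holds.
\begin{itemize}
\item[(i)] If every $\phi\in L^2$ with $\En(\phi)<\infty$ belongs to $H^2$, then $\varepsilon_t\in\HH_t(y)$.
\item[(ii)] If the $\xi_{it}$ are orthonormal, then for every row $g\in H^2$, every $\phi\in L^2$ with $\En_I(\phi)<\infty$ and every $r\ge1$,
\begin{equation}\label{eq:dual}
|[g\phi]_{-r}|^2\le\big(\|\phi\|^2+\En_I(\phi)\big)\,\dist^2\big(g(L)\varepsilon_t,\ \HH_t(y_i:i\in I)\big).
\end{equation}
In particular, the model is not one-sided if $\En(\phi)<\infty$ for some $\phi\notin H^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Write $X=\varepsilon_{lt}-\proj(\varepsilon_{lt}\mid\HH_t(y))$ as $h(L)\varepsilon_t+w$ with $h\in H^2$ and $w\in\HH(\xi)$. Put $\phi=\bar zh^*$, which is orthogonal to $H^2$. For $r\ge0$, orthogonality of $X$ and $y_{i,t-r}$ reads $[k_i\phi]_{-r-1}=-\langle\xi_{i,t-r},w\rangle$. By A\ref{A1} we have $\|\sum c_{ir}\xi_{i,t-r}\|^2\le B\sum|c_{ir}|^2$ for finite sums, and therefore $\En(\phi)\le B\|w\|^2$. Thus $\phi\in H^2$, so $h=0$ and $\|X\|^2=\langle X,\varepsilon_{lt}\rangle=0$.

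(ii) For finitely many polynomials $c_i$, $i\in I$,
\begin{align*}
\Big\|g(L)\varepsilon_t-\sum c_i(L)y_{it}\Big\|^2&=\Big\|g-\sum c_ik_i\Big\|^2+\sum\|c_i\|^2,\\
[g\phi]_{-r}&=\Big[\Big(g-\sum c_ik_i\Big)\phi\Big]_{-r}+\sum\big[c_i\,\Pi_-(k_i\phi)\big]_{-r}.
\end{align*}
The Cauchy--Schwarz inequality gives \eqref{eq:dual}. For the last claim take $g=e_l$, with $l$ and $r$ such that $[\phi_l]_{-r}\ne0$.
\end{proof}

\section{The Critical Exponent for Bounded Loadings}\label{sec:power}
The one-sided recovery error from the first $J$ blocks is
\[
\mse_J=\max_{l\le q}\ \dist^2\big(\varepsilon_{lt},\ \HH_t(y^{(1)},\dots,y^{(J)})\big).
\]
With two-sided filters the corresponding error is at most $B/(\delta^2J)$, whatever the block sizes.

\begin{theorem}\label{thm:power}
\emph{(i)} Under A\ref{A1} and A\ref{A2} there is $C=C(q,\delta,B)$ such that
\[
\mse_J\le C\Big(\sum_{j\le J}\frac1{q_j^{\,q}\log^2(2q_j)}\Big)^{-1}.
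\]
In particular, $\varepsilon_t\in\HH_t(y)$ if the series diverges.

\emph{(ii)} Let $0<\kappa<q$. There are $\delta,c>0$, depending only on $q$ and $\kappa$, such that for every sequence $q_j\ge2q+1$ there is a plain panel with these block sizes and non-zero polynomial loadings for which
\begin{equation}\label{eq:lower}
\mse_J\ge c\Big(1+\sum_{j\le J}q_j^{-\kappa}\Big)^{-1}\quad\text{for all }J.
\end{equation}
If $\sum_jq_j^{-\kappa}<\infty$, this panel satisfies
\begin{equation}\label{eq:total}
\HH_t(y)\cap\HH(\chi)=\{0\}\quad\text{for all }t\in\mathbb Z.
\end{equation}
In addition we may require either one of the following:
\begin{itemize}
\item[(a)] $|K_i(r)|\le2^{-r}$ for all $i$ and $r$;
\item[(b)] $\mu_q(f^n_\chi(\theta))\ge cn$ for all $\theta$ and all $n\ge q$.
\end{itemize}
\end{theorem}

For $q_j$ of order $j^\beta$, part (i) gives one-sidedness when $\beta<1/q$. When $\beta>1/q$, part (ii) with $1/\beta<\kappa<q$ gives \eqref{eq:total}. Then $\chi_{it}\notin\HH_{t+h}(y)$ for \emph{every} series $i$ and \emph{every} finite number $h$ of leads. Neither deleting series nor choosing other common shocks can repair this.

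\begin{proof}[Proof of Theorem \ref{thm:power}]
(i) We may assume $\delta\le1/2$. Fact \ref{fact}, applied to $k^{(j)}/\sqrt{q_j}$ with $\tau=\delta/\sqrt{q_j}$, gives rows $c_j\in H^\infty$ with $c_jk^{(j)}=e_l$ and $\|c_j\|^2\le C/w_j$, where $w_j=q_j^{-q}\log^{-2}(2q_j)$. Let $W=\sum_{j\le J}w_j$. Then
\[
W^{-1}\sum_{j\le J}w_jc_j(L)y^{(j)}_t=\varepsilon_{lt}+W^{-1}\sum_{j\le J}w_jc_j(L)\xi_t^{(j)},
\]
and the last term has variance at most $BW^{-2}\sum w_j^2\|c_j\|^2\le BC/W$.

(ii) Put $\Lambda=(3R)^{1/q}$. Since $\kappa<q$, we can fix $R$ so large that
\begin{equation}\label{eq:R}
R>4(1+2^{q+1}),\qquad \Lambda R/2\ge(3\Lambda)^{1+\kappa}.
\end{equation}
Define polynomial rows by
\begin{equation}\label{eq:rec}
P_0=0,\qquad P_l=e_l\quad(1\le l\le q),\qquad P_{n+q}=RzP_n-P_{n-1}\quad(n\ge1).
\end{equation}
By induction, $|P_n(z)|\le\Lambda^n$ for $|z|\le2$.

\emph{Step 1: consecutive rows are well conditioned.} We claim that
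\begin{equation}\label{eq:window}
\max_{m\le n\le m+q}|P_n(z)a|\ge3^{-m}|a|/\sqrt q\qquad(z\in\mathbb C,\ a\in\mathbb C^q,\ m\ge0).
\end{equation}
Let $a\ne0$, put $u_n=P_n(z)a$, and call the left side $M_m$. Then $M_0\ge|a|/\sqrt q$. If $|Rz|\le2$, the identity $u_{m-1}=Rzu_m-u_{m+q}$ gives $M_{m-1}\le3M_m$, and \eqref{eq:window} follows. If $|Rz|>2$, consider the maximum of $|u_n|$ over $0\le n\le m+q$. It is positive, so it is not attained at $n=0$. Nor is it attained at $1\le n\le m$, because $|u_n|\le(|u_{n+q}|+|u_{n-1}|)/|Rz|$. Hence $M_m\ge M_0$.

\emph{Step 2: the function $\phi$.} For $|z|>2/R$, Rouch\'e's theorem shows that
\begin{equation}\label{eq:alg}
X^{q+1}-RzX+1=0
\end{equation}
has exactly one root $x(z)$ in $D$. It is analytic in $z$. From $x=(1+x^{q+1})/(Rz)$ we get $|x|\le2/(R|z|)$ and $[x]_{-1}=1/R$. Set $\phi=(x,x^2,\dots,x^q)^\top$ on $T$, so that $\|\phi\|\le1$. The functions $x^n-P_n\phi$ obey the recursion in \eqref{eq:rec} with initial values $1,0,\dots,0$. They are therefore polynomials, and
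\begin{equation}\label{eq:rem}
\|\Pi_-(P_n\phi)\|\le\|x^n\|\le(2/R)^n.
\end{equation}
Also $P_n\ne0$ for $n\ge1$, since $x^n$ is not a polynomial.

\emph{Step 3: the blocks.} Given $j$, choose $m\ge1$ with $(3\Lambda)^{2m-2}\le q_j<(3\Lambda)^{2m}$. For version (a), fill the $q_j$ rows of block $j$ by running cyclically through
\begin{equation}\label{eq:cycle}
\Lambda^{-m-q}P_m,\ \dots,\ \Lambda^{-m-q}P_{m+q}.
\end{equation}
These rows are bounded by $1$ on $|z|\le2$, so Cauchy's estimate gives (a). By \eqref{eq:rem} and \eqref{eq:R}, each of them satisfies
\begin{equation}\label{eq:row}
\|\Pi_-(k_i\phi)\|^2\le(\Lambda R/2)^{-2m}\le q_j^{-1-\kappa}.
\end{equation}
For version (b), put the $q$ rows $z^{r_j}e_1,\dots,z^{r_j}e_q$ in front of the cycle \eqref{eq:cycle}. Since $\|\Pi_-(z^r\phi)\|\to0$ as $r\to\infty$, we can choose $r_j$ so that \eqref{eq:row} holds for these rows too. Each complete group of them contributes $I_q$ to $\sum_ik_i^*k_i$ on $T$. The first group is complete at row $q$, and another is completed at least every $4q+2$ rows. This gives (b).

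In both versions block $j$ contains at least $q_j/(4q+2)$ complete cycles. By \eqref{eq:window},
\[
\sigma_q^2(k^{(j)}(z))\ge\frac{q_j\,(3\Lambda)^{-2m}\Lambda^{-2q}}{q(4q+2)}\ge\frac{(3\Lambda)^{-2}\Lambda^{-2q}}{q(4q+2)}=:\delta^2 .
\]
With orthonormal $\xi_{it}$ we obtain a plain panel. By \eqref{eq:row}, block $j$ contributes at most $q_j^{-\kappa}$ to $\En(\phi)$. Inequality \eqref{eq:dual} with $g=e_1$ and $r=1$ now gives \eqref{eq:lower} for any $c\le R^{-2}$.

\emph{Step 4: no common variable is recoverable.} Let $\sum q_j^{-\kappa}<\infty$, so that $\En(\phi)<\infty$. An element of $\HH_t(y)\cap\HH(\chi)$ is orthogonal to all future shocks. It therefore equals $g(L)\varepsilon_t$ for some $g=(g_1,\dots,g_q)\in H^2$. By \eqref{eq:dual}, $g_0:=-g\phi$ belongs to $H^1$. The function $\sum_{l=0}^qg_lx^l$ is analytic in $2/R<|z|<1$ and tends to zero in $L^1$ as $|z|\uparrow1$. So its Laurent coefficients vanish, and it is identically zero.

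By \eqref{eq:R}, $Z(X)=(1+X^{q+1})/(RX)$ maps the annulus $\mathcal A=\{1/4<|X|<2\}$ into $D$. For real $X\in(1/4,1/2)$ we have $Z(X)>2/R$ and $x(Z(X))=X$. Hence the analytic function $\sum_{l=0}^qg_l(Z(X))X^l$ vanishes on this interval, and so on all of $\mathcal A$. For $z$ near $0$, equation \eqref{eq:alg} has $q+1$ distinct roots in $\mathcal A$, each with $Z(X)=z$. The polynomial $\sum_{l=0}^qg_l(z)X^l$ has degree at most $q$ and vanishes at all of them. Thus $g=0$, which proves \eqref{eq:total}.
\end{proof}

\begin{remark}
A uniform bound on the loadings is needed for block size to have any meaning. In version (a), replace the $N$ copies of a row within a block by a single copy multiplied by $\sqrt N$. This changes neither $\sigma_q(k^{(j)})$ nor $\En(\phi)$, and the proof of Lemma \ref{lem:dual}(ii) does not use the uniform bound. So without that bound, \eqref{eq:total} occurs already for blocks of $q+1$ series satisfying A\ref{A2}.
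\end{remark}

\section{The Exact Condition for Strong Factors}\label{sec:loglog}
Version (a) of the example satisfies A\ref{A4}, and version (b) satisfies A\ref{A3}. We now impose both.

\begin{definition}[Chain Condition]
A \emph{chain} is a finite sequence of integers $2\le j_1<\dots<j_M$ with $j_{m+1}\ge n_{j_m}^2$ for all $m<M$. Put $\eta_j=\log j/\log n_j\in(0,1]$ for $j\ge2$. The sequence $(q_j)$ satisfies the \emph{chain condition} if
\begin{equation}\label{eq:chain}
\sup_{\text{chains}}\ \sum_{m=1}^M\eta_{j_m}=\infty.
\end{equation}
\end{definition}

\begin{theorem}\label{thm:loglog}
\emph{(i)} If A\ref{A1}--A\ref{A4} and \eqref{eq:chain} hold, then $\varepsilon_t\in\HH_t(y)$.

\emph{(ii)} Let $q_j\ge q$ be a non-decreasing sequence for which \eqref{eq:chain} fails. Then there is a plain panel with these block sizes and $\delta=1$ that satisfies A\ref{A3} and A\ref{A4} and is not one-sided. In this panel A\ref{A3} holds at every $\theta\ne0$, and $\sup_{i,r}(1+r)^h|K_i(r)|<\infty$ for every $h$.
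\end{theorem}

\begin{corollary}
Under A\ref{A1}--A\ref{A4}, all polynomially bounded block sizes are admissible. A non-decreasing sequence with $q_j=\lceil j^{(\log\log j)^\gamma}\rceil$ for large $j$, where $\gamma>0$, is admissible if and only if $\gamma\le1$.
\end{corollary}

\begin{proof}
In the first case $\eta_j$ is bounded away from zero. In the second, $\eta_j\sim(\log\log j)^{-\gamma}$. Along a chain, $x_m=\log\log j_m$ satisfies $x_{m+1}\ge x_m+\log(2/\eta_{j_m})$, with equality if $j_{m+1}=n_{j_m}^2$. So $x_m$ is at least of order $m\log m$, uniformly over chains, and this order is attained. Hence \eqref{eq:chain} is equivalent to $\sum_{m\ge2}(m\log m)^{-\gamma}=\infty$.
\end{proof}

The proof of Theorem \ref{thm:loglog} uses the following estimate, proved in the appendix. It says that $F$ is nearly divisible by $\vartheta$ if $F$ is small wherever $\vartheta$ is small.

\begin{lemma}\label{lem:level}
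Let $\vartheta$ be inner, let $F\in H^\infty$ be scalar with $|F|\le1$, and let $\rho,\tau\in(0,1)$. Suppose $|F|\le\tau$ on $\{z\in D:|\vartheta(z)|\le\rho\}$. Then, with an absolute constant $C$,
\[
\|\Pi_-(\bar\vartheta FO)\|\le C\rho^{-3}\tau^{3/4}\|O\|\qquad\text{for all scalar }O\in H^2.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:loglog}(i)]
Let $\|\phi\|\le1$ and $\En(\phi)\le1$. By Lemma \ref{lem:dual}(i) and scaling, it suffices to show that $\phi\in H^2$.

\emph{Step 1: $\phi$ has an inner denominator.} By A\ref{A1} and A\ref{A4}, the rows $k_i$ form a relatively compact subset of $H^2$. Let $\mathcal K$ be the set of their subsequential limits. Each $k\in\mathcal K$ is an almost everywhere limit on $T$ of a subsequence. Since $|k_i|\le1$ and $\|\Pi_-(k_i\phi)\|\to0$, we get $|k|\le1$ and, by dominated convergence, $k\phi\in H^2$.

The set $\mathcal K$ has rank $q$ over the field of fractions of $H^\infty$. Otherwise there would be a column $a\in H^\infty$, $a\not\equiv0$, with $ka=0$ for all $k\in\mathcal K$. Compactness would give $\|k_ia\|\to0$, and so
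\[
\int_Tn^{-1}\mu_q(f^n_\chi)\,|a|^2\le n^{-1}\sum_{i\le n}\|k_ia\|^2\to0.
\]
By Fatou's lemma this contradicts A\ref{A3}.

Choose a $q\times q$ matrix $Q$ with rows in $\mathcal K$ and $\det Q\not\equiv0$. Multiplying $Q\phi\in H^2$ by the adjugate of $Q$ gives $(\det Q)\phi\in H^2$. Thus the scalar functions $a\in H^\infty$ with $a\phi\in H^2$ form a non-zero weak-star closed ideal. By Beurling's theorem this ideal equals $\Theta H^\infty$ for an inner function $\Theta$.

\emph{Step 2: a pointwise inequality.} Fix $J$ and write $n=n_J$. Let $d$ be an inner function with $\|\Pi_-(d\phi)\|\le n^{-1/2}$, and put $f=\Pi_+(d\phi)$. We claim that there is an outer function $O$ with $\|O\|\le4$ such that, on $D$,
\begin{equation}\label{eq:point}
|f|\le|O|,\qquad \delta\sqrt J\,|f|\le\big(1+\sqrt n\,|d|\big)|O|.
\end{equation}
Let $\mathbf k$ be the stack of the first $J$ blocks. Its singular values lie between $\delta\sqrt J$ and $\sqrt n$. Put $\psi=\bar df$, $u=\Pi_-(\mathbf k\psi)$ and $v=\Pi_+(\mathbf k\psi)$. Then $\|\psi\|\le1$ and
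\[
\|u\|\le\|\Pi_-(\mathbf k\phi)\|+\sqrt n\,\|\psi-\phi\|\le2.
\]
The function $g=du=\mathbf kf-dv$ belongs to $H^2$. Let $O$ be outer with modulus $1+|\psi|+|u|$ on $T$, so that $\|O\|\le4$. The bounds $|f|\le|O|$, $|g|\le|O|$ and $|v|\le\sqrt n\,|O|$ hold on $T$. They extend to $D$ because $1/O\in H^\infty$. Now \eqref{eq:point} follows from $\mathbf kf=g+dv$.

\emph{Step 3: $\Theta$ has no zeros.} Take $d=\Theta$, so that $f=\Theta\phi$ for every $J$. If $\Theta(z_0)=0$, then \eqref{eq:point} gives $\delta\sqrt J\,|f(z_0)|\le4(1-|z_0|^2)^{-1/2}$ for all $J$, so $f(z_0)=0$. Then $\Theta/(z-z_0)$ lies in the ideal $\Theta H^\infty$, which is impossible.

We can therefore form the inner functions $\Theta^a=\exp(a\log\Theta)$ and define
\[
\Delta(a)=\|\Pi_-(\Theta^a\phi)\|,\qquad0\le a\le1.
\]
This function is non-increasing and continuous, and $\Delta(1)=0$. We must show that $\Delta(0)=0$.

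\emph{Step 4: removing a fraction of $\Theta$.} There is $J_0=J_0(q,\delta)$ such that for $J\ge J_0$ and $0<a\le1$,
\begin{equation}\label{eq:step}
\Delta(a)\le n_J^{-1/2}\quad\Longrightarrow\quad\Delta\big(a(1-\eta_J/24)\big)\le J^{-1/4}.
\end{equation}
To see this, apply Step 2 with $d=\Theta^a$, and put $\vartheta=\Theta^{a\eta_J/24}$ and $\rho=J^{-1/48}$. The set $\{|\vartheta|\le\rho\}$ equals $\{|d|\le n_J^{-1/2}\}$. On this set \eqref{eq:point} gives $|f/O|\le\tau:=2/(\delta\sqrt J)$. Lemma \ref{lem:level}, applied to each coordinate of $f/O$, yields
\[
\|\Pi_-(\bar\vartheta d\phi)\|\le\|d\phi-f\|+\|\Pi_-(\bar\vartheta f)\|\le J^{-1/2}+C(q,\delta)\,J^{1/16-3/8}.
\]
For large $J$ this is at most $J^{-1/4}$.

\emph{Step 5: iteration.} Fix $J\ge J_0$ and take a chain with $j_1\ge J$. Starting from $a=1$, apply \eqref{eq:step} with $j_M,j_{M-1},\dots,j_1$ in turn. Each conclusion supplies the next hypothesis, since $j_{m+1}^{-1/4}\le n_{j_m}^{-1/2}$. We obtain
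\[
\Delta\Big(\prod_{m=1}^M(1-\eta_{j_m}/24)\Big)\le J^{-1/4}.
\]
Deleting the terms below $J$ from a chain lowers its sum by at most $J$. By \eqref{eq:chain}, the product can therefore be made arbitrarily small. Hence $\Delta(0)\le J^{-1/4}$ for all $J\ge J_0$, and $\phi\in H^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:loglog}(ii)]
Write $\ell_j=\log n_j$ and $N_j=\lfloor q_j/(2q)\rfloor$. Since every infinite set of integers contains arbitrarily long chains, the failure of \eqref{eq:chain} forces $\eta_j\to0$. Monotonicity gives $q_j\ge n_j/j=n_j^{1-\eta_j}$, so $N_j\ge n_j^{1/2}$ for large $j$. In Steps 1 to 3, $j$ is always assumed large.

\emph{Step 1: summable weights.} Let $V(x)$ be the supremum of $\sum_m\eta_{j_m}$ over chains with $2\ell_{j_M}\le x$, and $V(x)=0$ if there is none. Then $V$ is bounded and non-decreasing. A chain counted in $V(\log j)$ can be extended by $j$, so $V(2\ell_j)-V(\log j)\ge\eta_j$. The non-negative numbers $w_p=V(2^{p+1})-V(2^p)$, $p\in\mathbb Z$, are therefore summable and satisfy
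\[
\sum_{p:\ \frac12\log j<2^p<2\ell_j}w_p\ge\eta_j.
\]
Let $I_j=\{p:8\log j<2^p<\ell_j/8\}$. Once $\ell_j>2^{14}\log j$, every $p$ in the last sum has $p+4\in I_j$ or $p-4\in I_j$. So $\alpha_p=40(w_{p-4}+w_{p+4})+2^{-p}$ satisfies
\begin{equation}\label{eq:weights}
\sum_{p\in I_j}\alpha_p\ge40\,\eta_j.
\end{equation}
Fix $p_0\ge1$ with $\sum_{p\ge p_0}\alpha_p\le1/2$. For $p\ge p_0$ put $a_p=2^{-p}\alpha_p\in[4^{-p},1/2]$. For large $j$, all elements of $I_j$ exceed $p_0$.

\emph{Step 2: the functions.} We use the variable $s=(1+z)/(1-z)$, which maps $D$ onto $\re s>0$. Define
\[
b=e^{-s-\sqrt{1+s}},\qquad
E_j=\prod_{p\in I_j}\Big(\frac{1+a_ps}{1+a_ps/2}\Big)^{2^p},\qquad
\varphi=\prod_{p\ge p_0}\Big(\frac{\sinh2a_ps}{2a_ps}\Big)^{2^p}.
\]
The last product is the transform of an infinite convolution of uniform densities, the classical construction of a smooth bump function \citep[Section 1.3]{horm}. It is entire in $s$. Since $|\sinh x/x|\le e^{|\re x|}$, we have $|\varphi|\le e^{|\re s|}$, and so $b\varphi\in H^\infty$.

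On $T$, where $s$ is imaginary, $\varphi$ is real, bounded by $1$ and non-constant. Hence $\varphi\notin H^2$. For real $x$,
\[
(1+x^2)\Big(\frac{\sin2x}{2x}\Big)^2\le\cos^2x\,(1+\sin^2x)\le1.
\]
Pairing each factor of $E_j$ with the corresponding factor of $\varphi$, we get $|E_j\varphi|\le1$ on $T$.

For $\re x\ge0$ and $Y=\re x+|x|^2/4$, we have $|1+x/2|^2=1+Y$ and $|1+x|^2\ge1+2Y$. It follows that
\begin{equation}\label{eq:factor}
\exp\big(\tfrac15\min\{1,Y\}\big)\le\Big|\frac{1+x}{1+x/2}\Big|\le2.
\end{equation}
The product $E_j$ has fewer than $\ell_j/4$ factors, so $|E_j|\le2^{\ell_j/4}\le n_j^{1/5}$ on $D$. Put
\[
g_j=\frac{E_j}{j\sqrt{N_j}}.
\]
Both $b$ and $g_j$ are bounded by $1$ on $D$ and have real Taylor coefficients in $z$.

\emph{Step 3: a lower bound on the disc.} We claim that
\begin{equation}\label{eq:corona}
N_j\big(|b|^2+|g_j|^2\big)\ge1\quad\text{on }D.
\end{equation}
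If $\re s\le\ell_j/8$ and $|1+s|\le\ell_j^2/64$, then $|b|^2\ge n_j^{-1/2}$, which suffices. At all other points we show that $|E_j|\ge j$. Let $Y_p$ be the value of $Y$ at $x=a_ps$.
\begin{itemize}
\item If $Y_p\ge1$ for some $p\in I_j$, then \eqref{eq:factor} gives $\log|E_j|\ge2^p/5\ge\log j$.
\item If $|1+s|>\ell_j^2/64$, we are in the previous case. Indeed, the smallest $p\in I_j$ has $a_p\ge(16\log j)^{-2}$, so $a_p|s|\ge2$ because $\ell_j/\log j\to\infty$.
\item If $\re s>\ell_j/8$ and $Y_p<1$ for all $p\in I_j$, then \eqref{eq:factor} and \eqref{eq:weights} give
\[
\log|E_j|\ge\frac15\sum_{p\in I_j}2^pa_p\re s\ge\frac{\ell_j}{40}\sum_{p\in I_j}\alpha_p\ge\log j.
\]
\end{itemize}

\emph{Step 4: the panel.} For large $j$, fill block $j$ by running cyclically through
\[
be_1,\ \dots,\ be_q,\ g_je_1,\ \dots,\ g_je_q.
\]
Fill the finitely many earlier blocks cyclically with $e_1,\dots,e_q$, and take orthonormal $\xi_{it}$. Block $j$ contains $N_j$ complete cycles, so by \eqref{eq:corona} the panel is plain with $\delta=1$. The first $n$ rows contain at least $n/(4q)-O(1)$ complete cycles, and $b\ne0$ on $T\setminus\{1\}$. Hence A\ref{A3} holds at every $\theta\ne0$.

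Let $\phi=\varphi e_1^\top$, which is not in $H^2$. In a block with large $j$, only the rows $g_je_1$ contribute to $\En(\phi)$, and there are at most $2N_j$ of them. Together they contribute at most $2j^{-2}\|E_j\varphi\|^2\le2j^{-2}$. So $\En(\phi)<\infty$, and by Lemma \ref{lem:dual}(ii) the panel is not one-sided.

\emph{Step 5: decay of the coefficients.} It suffices to bound the derivatives in $z$ of each fixed order $h\ge1$, uniformly on $D$ and over all rows. We have $|b|\le\exp(-|1-z|^{-1/2})$, and each derivative of $b$ is $b$ times a polynomial in $(1-z)^{-1/2}$. So these derivatives are bounded. A factor of $E_j$ equals
\[
2-\frac{1-z}{(1+a_p/2)-(1-a_p/2)z},
\]
and the denominator has modulus at least $a_p\ge\ell_j^{-2}$. The $h$-th derivative of the factor is therefore at most $C_h\ell_j^{4h}$. By Leibniz's rule, the $h$-th derivative of $g_j$ is at most $C_h'\ell_j^{5h}n_j^{1/5-1/4}$, which is bounded in $j$. This proves the stated decay and hence A\ref{A4}.
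\end{proof}

\begin{remark}\label{rem:free}
Two natural strengthenings of this example are impossible. Under A\ref{A1} and A\ref{A2}, \emph{all} block sizes are admissible in each of the following cases. Both imply A\ref{A3} and A\ref{A4}, so Steps 1 to 3 of the proof of part (i) apply, and it is enough to show that the zero-free function $\Theta$ is constant.
\begin{itemize}
\item A\ref{A3} holds and $|K_i(r)|\le C\lambda^r$ for all $i,r$ and some $\lambda<1$. Then $\det Q$ is analytic across $T$. Its inner factor is a finite Blaschke product, which has no non-constant zero-free inner divisor.
\item A\ref{A3} holds at \emph{every} frequency and $\sup_i\sum_{r>M}|K_i(r)|\to0$. Then the rows are relatively compact in the supremum norm. For each $\zeta\in T$, the argument of Step 1 with a constant vector $a$ shows that $Q$ can be chosen with $\det Q(\zeta)\ne0$. Since $\Theta$ divides the continuous function $\det Q$, it is bounded away from zero near $\zeta$. So $\Theta$ is bounded away from zero on $D$, and is constant.
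\end{itemize}
\end{remark}

\section{Conclusion}\label{sec:concl}
Stacking more series into a block removes zeros, but it can also raise the noise gain of every causal left inverse. Uniformly strictly minimum phase blocks therefore do not by themselves make the GDFM one-sided. For bounded loadings the critical growth exponent of the block sizes is $1/q$, and we do not know what happens at that exponent itself. With linearly diverging eigenvalues and uniformly square summable filters, the chain condition settles the question for all non-decreasing block sizes. The positive results support the practice of using bounded loadings and blocks of fixed size. Unlimited stacking needs further structure, such as that in Remark \ref{rem:free}.

\appendix
\section{Background: Approximate Division by an Inner Function}
Estimates like Lemma \ref{lem:level} are familiar from corona theory. We include a proof to make the dependence on $\rho$ and $\tau$ explicit. It follows Wolff's method \citep[Chapter VIII]{garnett} and uses an identity due to Uchiyama.

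\begin{proof}[Proof of Lemma \ref{lem:level}]
Let $\|O\|=1$. By duality it suffices to bound $\int_T\bar\vartheta FOw$ for $w\in H^2$ with $w(0)=0$ and $\|w\|=1$. By rescaling a fixed function, choose a smooth $\omega$ on $\mathbb C$ with $\omega(\zeta)=1/\zeta$ for $|\zeta|\ge\rho$, $|\bar\partial\omega|\le C\rho^{-2}$ and $|\partial\bar\partial\omega|\le C\rho^{-3}$. On $T$ we have $\bar\vartheta=\omega(\vartheta)$.

We bound $\int_T\omega(\vartheta)FOw$ using only the hypotheses on $F$ and the bounds $|\vartheta|\le1$, $\|O\|\le1$ and $\|w\|\le1$. These are preserved when all four functions are composed with $z\mapsto rz$, and the integral converges as $r\uparrow1$. So we may assume that the four functions are analytic across $T$.

Let $d\nu=\frac2\pi\log\frac1{|z|}\,dA$ on $D$, and let $\|\cdot\|_\nu$ be the norm of $L^2(\nu)$. Green's formula states that $\int_TU-U(0)=\int_D\partial\bar\partial U\,d\nu$. It gives $\|g'\|_\nu\le\|g\|$ for $g\in H^2$, and hence
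\begin{equation}\label{eq:LP}
\|\vartheta'g\|_\nu\le\|(\vartheta g)'\|_\nu+\|\vartheta g'\|_\nu\le2\|g\|.
\end{equation}
Let $\Omega=\{z\in D:|\vartheta(z)|\le\rho\}$. Green's formula also gives
\begin{equation}\label{eq:green}
\int_T\omega(\vartheta)FOw=\int_\Omega\Big\{(\partial\bar\partial\omega)(\vartheta)\,|\vartheta'|^2FOw+(\bar\partial\omega)(\vartheta)\,\overline{\vartheta'}\big(FO'w+FOw'+F'Ow\big)\Big\}\,d\nu .
\end{equation}
On $\Omega$ we have $|F|\le\tau$. By the Cauchy--Schwarz inequality and \eqref{eq:LP}, the three terms without $F'$ contribute at most $C\rho^{-3}\tau$.

For the last term put $v=\frac14\log(\tau^2+|F|^2)$. Then $\partial\bar\partial v=\frac14\tau^2|F'|^2(\tau^2+|F|^2)^{-2}$, so
\[
\partial\bar\partial\big(e^v|O|^2\big)=e^v\big(|O|^2\,\partial\bar\partial v+|O'+O\,\partial v|^2\big)\ge\frac{|F'O|^2}{16\,\tau^{3/2}}\,\mathbf 1_\Omega .
\]
Since $e^v\le2$, Green's formula yields $\int_\Omega|F'O|^2\,d\nu\le32\,\tau^{3/2}$. By \eqref{eq:LP} with $g=w$, the last term of \eqref{eq:green} is therefore at most $C\rho^{-2}\tau^{3/4}$. Adding the two bounds proves the lemma.
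\end{proof}
\end{document}
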